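\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\kh}{\kappa_{1/2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hw}{\widehat w}

\begin{document}
\title{\bf The Price of Curvature in Pool-Based Batch Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider pool-based batch active learning with generalized linear models whose parameter has norm at most $R$. Gentile, Wang and Zhang control the number of labels through a relative of the eluder dimension, which adds up how diverse each point is from its predecessors. The known bound on this dimension is proportional to the squared ratio between the largest and the smallest slope of the link on $[-R,R]$. We show that its exponential growth is governed by a smaller ratio, which only compares slopes at arguments $a,b$ with $|2b-a|\le R$. When the input dimension is at least polynomial and at most subexponential in $R$, the growth is $e^{R+o(R)}$ rather than $e^{2R}$ for the logistic link, and $e^{R^2/3+o(R^2)}$ rather than $e^{R^2}$ for the probit link. The same holds for the eluder dimension. For logistic labels with a hard margin, we then show that the worst-case label complexity is $e^{R/2}$, up to factors polynomial in $R$, the input dimension, and the logarithm of the pool size. A single batch, chosen before any label is seen, attains this exponent, and no sequential learner improves on it.
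\end{abstract}

\section{Introduction}
A batch active learner commits to many queries before seeing any of the answers. It therefore needs to tell, without labels, when a point is made redundant by those already selected. Gentile, Wang and Zhang \cite{gwz} do so through a {\em diversity} $D(x,S)$ of a point $x$ from a set $S$. They bound label complexity in terms of $\Dim_T$, the largest total diversity that $T$ points can accumulate.

For generalized linear models in $\mathbb R^d$, they observe that $\Dim_T=O(d\log T)$. The hidden constant depends on the norm $R$ of the parameter, and it can dwarf everything else. The usual argument allows for a new point lying where the link is steepest while all earlier points lie where it is flattest. For the logistic link this costs a factor $e^{2R}$. Their dedicated logistic algorithm pays a similar price, a term proportional to $e^{8R}$ in its label complexity.

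That bad situation can certainly occur at one step. But can it occur at {\em most} steps of a long sequence? In other words, how fast does $\Dim_T$ really grow with $R$, and does a learner relying on diversity alone pay a larger exponent than one that adapts to every label?

The answer comes from a reflection. Reflecting a set of points through its mean $\bar x$ preserves the average squared norm. This suggests that $2\bar x-x$ typically stays in the unit ball. If so, the value $a=\ip wx$ at a new point and the value $b=\ip w{\bar x}$ at a typical earlier point satisfy $|2b-a|\le R$. We prove that these pairs $(a,b)$ are exactly the ones that determine the exponential rate.

\subsection{Content and contributions}
\begin{enumerate}
\item For every smooth increasing link, we give upper and lower bounds on $\Dim_T$, and on the eluder dimension, in terms of the slope ratio over pairs with $|2b-a|\le R$ (Theorem \ref{t:glm}). These determine the exponential rate for the logistic, probit and exponential links.
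\item For the logistic link we remove the subexponential slack, and show that $\Dim_T$ is $e^R$ up to polynomial factors. When one of the two functions in the definition of $D$ is held fixed, the dimension is $de^R$ up to powers of $R$ and one logarithm (Theorem \ref{t:logistic}).
\item Under a hard margin, one batch of $e^{R/2}$ labels, times polynomial factors, is enough (Theorem \ref{t:one}). Fully sequential learners need order $de^{R/2}/R^3$ labels (Theorem \ref{t:lower}).
\item With logarithmically many batches and under the low-noise condition, the exponential term in the label complexity is an additive $\widetilde O(d^2R^2e^{R/2})$, and the excess risk has no exponential term (Theorem \ref{t:many}).
\end{enumerate}

\section{Preliminaries and Notation}
Let $\cX$ be the Euclidean unit ball of $\mathbb R^d$, and $\cW$ the ball of radius $R\ge1$. Throughout, $T\ge2$ and
\[
\Lambda=d\log(4RT)>2 .
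\]
The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\asymp$ for equality up to such constants, and $\widetilde O$ hides powers of $\log(RT/\delta)$.

A {\em link} is a twice differentiable map $\mu:[-R,R]\to[0,1]$ with $0<\mu'\le1$ and $|\mu''|\le M\mu'$, for some $M\ge1$. It defines the class $\cF_\mu=\{x\mapsto\mu(\ip wx):w\in\cW\}$. Following \cite{gwz},\footnote{The definition of the dimension in \cite{gwz} is printed without the square on $D$. The proofs and examples there use the square, as we do.} set
\[
D^2(x,S)=\max_{f,g\in\cF_\mu}\frac{(f(x)-g(x))^2}{1+\sum_{z\in S}(f(z)-g(z))^2},\qquad
\Dim_T(\mu)=\sup_{x_1,\dots,x_T\in\cX}\ \sum_{t=1}^TD^2\bigl(x_t,(x_s)_{s<t}\bigr).
\]
Repeated points are allowed. The {\em anchored} dimension $\Dim^*_T(\mu)\le\Dim_T(\mu)$ is defined in the same way, except that one function $g$ must serve for the whole sequence. The {\em eluder dimension at scale $1/T$} \cite{rvr} is the largest length of a sequence for which there is $\epsilon\ge1/T$ such that each $t$ admits $f,g\in\cF_\mu$ with $\sum_{s<t}(f(x_s)-g(x_s))^2\le\epsilon^2<(f(x_t)-g(x_t))^2$.

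We use two slope ratios:
\[
\kappa=\max_{|a|,|b|\le R}\frac{\mu'(a)}{\mu'(b)},\qquad\qquad
\kh=\max_{|a|\le R,\ |2b-a|\le R}\frac{\mu'(a)}{\mu'(b)} .
\]
In the second, $b$ can be at most halfway from $a$ to either end of $[-R,R]$. Its two constraints together are equivalent to $|b|+|a-b|\le R$.

The learning results concern the logistic link $\sigma(z)=1/(1+e^{-z})$. The pool $\cP$ consists of $T$ i.i.d.\ points of $\cX$. Each has a hidden label $y\in\{\pm1\}$, which can be queried once, with $\PP(y=1\mid x)=f^*(x)=\sigma(\ip{w^*}x)$ for an unknown $w^*\in\cW$. We write $\cL(w)$ for the 0-1 risk of $x\mapsto\sgn\ip wx$, and $\Loss_\cQ(w)=\sum_{(x,y)\in\cQ}\log(1+e^{-y\ip wx})$. The {\em low-noise condition} with parameters $\alpha\ge0$ and $\epsilon_0\in(0,1]$ is
\begin{equation}\label{e:noise}
\PP(|2f^*(x)-1|<\epsilon)\le\epsilon^\alpha\qquad\text{for all }\epsilon\in(0,\epsilon_0].
\end{equation}
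By a {\em hard margin} we mean that $|\ip{w^*}x|\ge1$ almost surely, which implies $|2f^*(x)-1|>0.4$.

Logistic likelihoods are best measured through a second link,
\[
\psi(z)=\tfrac2\pi\arcsin\sqrt{\sigma(z)},\qquad \psi'(z)=\tfrac1\pi\sqrt{\sigma'(z)}\asymp e^{-|z|/2},
\]
whose increments are comparable to Hellinger distances between label distributions. Both $\sigma$ and $\psi$ have $M=1$.

\section{Related work}
Russo and Van Roy \cite{rvr} bound the eluder dimension of a generalized linear class by $d\kappa^2$ times a logarithm; see also Li et al.\ \cite{lkfs}. To our knowledge, this has remained the best worst-case upper bound in high dimension. The closest lower bound is due to Bakhtiari et al.\ \cite{bakh}. It concerns the $\ell_1$-eluder dimension of the excess loss class, and already involves the ratio of the slopes at $0$ and at $-R/2$. For the logistic link and $d>R$ it is of order $(d/R)e^{R/4300}$. Anchored dimensions appear in Foster et al.\ \cite{frsx}, and are suggested as a refinement in \cite[Section 6]{gwz}.

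In logistic bandits, Faury et al.\ \cite{faury} and Abeille et al.\ \cite{abeille} confine the inverse of the smallest slope to an additive term of order $d^2\kappa$. Jun et al.\ \cite{jun} pay a similar term in an initial G-optimal design, and show that some such term is necessary. Some of these bounds use the smallest slope at the true parameter. That can be more favorable on a given instance, but it is still of order $e^{-R}$ in the worst case. Zhou et al.\ \cite{zpn} study active logistic regression from a different angle, comparing the label complexity to the optimum for the given instance.

Several of our tools are borrowed. The lower bounds use nearly orthogonal points, a standard source of hard instances (cf.\ \cite{dong,jun,bakh}), with parameters tuned to match the upper bounds. Passing repeatedly to a dense spherical cap is an idea from data-dependent hashing \cite{ar}, and our measure of progress is that of Gilbert's algorithm \cite{gilbert}. The random weights of Section \ref{s:logistic} are inspired by the Gaussian rounding of Karger, Motwani and Sudan \cite{kms}, and before truncation they are the positive random features of \cite{performer}. Algorithm \ref{a:many} is a disagreement-based sampler in the style of \cite{cal}, analyzed through a standard likelihood inequality \cite{zhang}.

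\section{The generalized linear case}\label{s:glm}
Our first result says that $\kh$ takes the place of $\kappa$.

\begin{theorem}\label{t:glm}
For every link $\mu$ and every $\eta\in(0,1]$,
\[
\Dim_T(\mu)\le\kh^2\,e^{\eta MR}\,\Lambda^{C/\eta^2}.
\]
If $d\ge15(MR)^3$ and $T\ge CdM^2/(\min\mu')^4$, then
\[
\Dim_T(\mu)\ge \frac{c\,d}{(MR)^3}\,\kh^2 .
\]
Both bounds also hold for the eluder dimension at scale $1/T$.
\end{theorem}

\begin{proof}[Proof sketch]
Take a sequence in which every point is diverse from its predecessors.\footnote{Complete proofs of all results are in the appendices.} Suppose that, for some $t$ and some unit vector $\theta$, a noticeable fraction of the points $x_s$ satisfy $\ip\theta{2x_s-x_t}>1+\eta$. Then keep only those points. This increases the squared distance from the origin to the convex hull by $\eta^2/8$, so it happens at most $8/\eta^2$ times.

In what remains, $|2\ip w{x_s}-\ip w{x_t}|\le(1+\eta)R$ for every $w$, every $t$, and all but a fraction of about $1/\Lambda$ of the indices $s$. On such pairs, the slope at $x_t$ exceeds the slope at $x_s$ by a factor of at most about $\kh$. If many points remained, a random subsample of order $\Lambda$ points would avoid most exceptional pairs, and would contain an eluder sequence too long for linear functions.

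For the lower bound, the points have a common component and nearly orthogonal individual components. A parameter of norm $|b|+|a-b|$ can then give value $a$ to any chosen point and value close to $b$ to all the others.
\end{proof}

Taking $\eta=\min\{1,(\log\Lambda/(MR))^{1/3}\}$, we get, in the range of the lower bound,
\[
\log\Dim_T(\mu)=2\log\kh+O\bigl((MR)^{2/3}\log^{1/3}\Lambda+\log\Lambda\bigr).
\]
The error is $o(MR)$ whenever $\log\Lambda=o(MR)$. Here are three examples, with entries up to constant factors.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Link & $M$ & extremal $(a,b)$ & earlier factor $\kappa^2$ & true factor $\kh^2$\\
\midrule
logistic & $1$ & $(0,R/2)$ & $e^{2R}$ & $e^{R}$\\
probit & $R$ & $(R/3,2R/3)$ & $e^{R^2}$ & $e^{R^2/3}$\\
exponential, $\mu(z)=e^{z-R}$ & $1$ & $(R,0)$ & $e^{4R}$ & $e^{2R}$\\
\bottomrule
\end{tabular}
\end{center}

The probit row comes from maximizing $(b^2-a^2)/2$ at $b=(R+a)/2$. It shows that $\kh$ need not be $\sqrt\kappa$, and that the worst new point need not lie on the decision boundary.

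\section{The logistic case}\label{s:logistic}
For $\sigma$ and $\psi$, the slack $e^{\eta R}$ can be removed. Put $\rho=2R$ if $\mu=\sigma$, and $\rho=R$ if $\mu=\psi$. In both cases $\kappa^2\asymp e^\rho$ and $\kh^2\asymp e^{\rho/2}$.

\begin{theorem}\label{t:logistic}
Let $\mu\in\{\sigma,\psi\}$.
\begin{enumerate}
\item[(a)] Both $\Dim_T(\mu)$ and the eluder dimension at scale $1/T$ are at most
\[
R^3\min\bigl\{e^{\rho/2}\Lambda^C,\ Ce^{\rho/\sqrt2}\Lambda\log T\bigr\}.
\]
\item[(b)] $\Dim^*_T(\mu)\le CR^2e^{\rho/2}\Lambda$.
\item[(c)] If $d\ge15R^3$ and $T\ge de^R$, then $\Dim_T(\mu)\ge\Dim^*_T(\mu)\ge c\,de^{\rho/2}/R^3$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The determinant potential of the linear case does not apply directly, because the weights of past points depend on a parameter that changes at every step. We replace these weights by random ones, roughly $\exp(\sqrt\rho\ip gx-\rho/2)$ for a standard Gaussian vector $g$ drawn once. A change of measure on $g$ reproduces the weights $e^{\rho\ip\theta x}$ for any unit vector $\theta$, at the cost of a squared Hellinger affinity of $e^{-\rho/2}$.

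This handles weights that decay in one direction. That is enough for (b), since the anchor tells us how to orient each point. Without an anchor the weights decay in both directions, and we first extract a subset as in Theorem \ref{t:glm}, with the constant value $\eta=1/5$. On this subset, a direction $\theta$ either takes no value above $1/5$ (up to a change of sign), and then the random weights apply, or it rarely takes values outside $[-1/2,1/2]$, and then subsampling applies.
\end{proof}

The first bound in (a) has the right exponent in $R$, but its power of $\Lambda$ is large: the extraction step alone costs $(C\Lambda)^{200}$. The second bound is linear in $d$, and so improves the exponent $2R$ to $\sqrt2R$ for $\sigma$ in every dimension.

\section{Label complexity}\label{s:labels}
We now turn to learning from logistic labels. Given $\delta\in(0,1)$, set
\[
L=\lceil\log_2(2T/\delta)\rceil,\qquad\beta=2d\log(3RT)+2\log(4L/\delta)+2 .
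\]

\subsection{A single batch}
Fix an accuracy $\gamma\in(0,1]$, and run the greedy selection rule of \cite{gwz} once, with the diversity of the class $\cF_\psi$. That is, starting from $\cQ=\emptyset$, add an unselected pool point to $\cQ$ as long as there is one with $D^2(x,\cQ)>\gamma^2/(20\beta)$. Query $\cQ$, and output a minimizer $\hw$ of $\Loss_\cQ$ over $\cW$. We make no claim about the cost of computing $D$.

\begin{theorem}\label{t:one}
This procedure queries $N\le20\beta\gamma^{-2}R^3\Lambda^Ce^{R/2}$ labels. With probability at least $1-\delta$,
\[
\cL(\hw)-\cL(w^*)\le\gamma\,\PP(|2f^*(x)-1|<\gamma)+C(N+\beta)/T .
\]
\end{theorem}

Under a hard margin, the first term vanishes for $\gamma=0.4$. The excess risk then tends to zero as the pool grows, while $N$ is $e^{R/2}$ times a polynomial in $d$, $R$ and $\log(T/\delta)$. Adaptivity cannot reduce this exponent.

\begin{theorem}\label{t:lower}
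Let $R\ge5$ and $d\ge15R^3$. There are $n\ge c\,de^{R/2}/R^3$, a distribution on $\cX$, and finitely many parameters in $\cW$, all with a hard margin, for which the following holds for every $T$. If a learner, possibly fully sequential, queries at most $N$ labels and under each of these parameters has excess risk at most $1/(3n)$ with probability at least $3/4$, then $N\ge n/4$.
\end{theorem}

\subsection{Constant batch size}
Further batches improve the polynomial factors, and separate the cost of curvature from the cost of accuracy. Algorithm \ref{a:many} never computes a diversity. Its sets $V_\ell$ are convex, so testing whether a point lies in $U_\ell$ amounts to two convex programs.

\begin{algorithm}[t]
\DontPrintSemicolon
{\bf Input:} pool $\cP$ of size $T\ge L$, radius $R$, confidence $\delta$, accuracy $\gamma$, batch size $B$\;
{\bf Initialize:} $V_0=\cW$, $U_0=\cX$; take $L$ disjoint parts of $\cP$, each of size $\lfloor T/L\rfloor$\;
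\For{$\ell=1,\dots,L$}{
Query the set $\cQ_\ell$ of the first $B$ points of part $\ell$ lying in $U_{\ell-1}$ (all of them, if there are fewer)\;
Set $V_\ell=\{w\in V_{\ell-1}:\ \Loss_{\cQ_\ell}(w)\le\min_{\cW}\Loss_{\cQ_\ell}+\beta\}$\;
Set $U_\ell=\{x\in\cX:\ \text{the interval }\{\ip wx:w\in V_\ell\}\text{ contains $0$ and is longer than }\gamma\}$\;
}
{\bf Output:} any $\hw\in V_L$ (or $\hw=0$, if $V_L$ is empty)\;
\caption{Batch active learning for logistic models.}\label{a:many}
\end{algorithm}

\begin{theorem}\label{t:many}
Assume \eqref{e:noise}, let $\gamma\in(0,\epsilon_0]$, and let $B\ge C\beta\Lambda(R^2e^{R/2}+\gamma^{-2})$. Algorithm \ref{a:many} queries at most $LB$ labels in $L$ batches. With probability at least $1-\delta$,
\[
\cL(\hw)-\cL(w^*)\le\gamma^{1+\alpha}+5\max\Bigl\{\xi^{\frac{\alpha+1}{\alpha+2}},\ \frac\xi{\epsilon_0}\Bigr\},\qquad\text{where }\ \xi=\frac{4\beta L}T .
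\]
\end{theorem}

\begin{proof}[Proof sketch]
Reveal the points of a batch one at a time, and count those whose interval contains $0$ and is longer than $\gamma$. Theorem \ref{t:logistic}(b) bounds the number with an interval longer than $1$. For the others the slope is of constant order, and the linear argument applies. The total is at most $B/2$, so a full batch halves the expected mass of $U_\ell$. If some batch is not full, every point of that part lying in $U_{\ell-1}$ has been queried, and we obtain the passive rate on that region.
\end{proof}

For $\gamma=\min\{\epsilon_0,(d/T)^{1/(\alpha+2)}\}$ and the smallest allowed $B$, the excess risk and the label complexity are, respectively,
\[
\widetilde O\Bigl(\max\Bigl\{\Bigl(\frac dT\Bigr)^{\frac{\alpha+1}{\alpha+2}},\frac d{T\epsilon_0}\Bigr\}\Bigr)
\qquad\text{and}\qquad
\widetilde O\Bigl(d\max\Bigl\{d^{\frac\alpha{\alpha+2}}T^{\frac2{\alpha+2}},\frac d{\epsilon_0^2}\Bigr\}+d^2R^2e^{R/2}\Bigr).
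\]
The bounds proved in \cite[Appendix B]{gwz} contain $d^2e^{8R}/T$ in the first quantity and $d^2e^{8R}$ in the second. On the other hand, their algorithm adapts to $\alpha$ and $\epsilon_0$, while this choice of $\gamma$ uses them.

\section{Conclusions and open problems}
The exponential growth of the diversity dimension of a generalized linear class is governed by the slopes at pairs with $|2b-a|\le R$. For logistic labels this gives a worst-case label complexity of $e^{R/2}$, up to polynomial factors, whatever the number of batches.

The dependence on $d$ is not settled. We do not know whether the unanchored dimension $\Dim_T(\sigma)$ is $de^R$ up to powers of $R$ and $\log T$, as the anchored one is. In particular, we have not determined its exponent when $d$ is itself exponential in $R$. Theorems \ref{t:lower} and \ref{t:many} also differ by a factor $d$.

\appendix

\section{Proofs for Section \ref{s:glm}}\label{a:glm}
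Call a sequence $x_1,\dots,x_n\in\cX$, of any length, {\em $\epsilon$-diverse} if for each $t$ there are $w_t,w_t'\in\cW$ such that $\Delta_t(x)=\mu(\ip{w_t}x)-\mu(\ip{w_t'}x)$ satisfies
\begin{equation}\label{e:diverse}
\Delta_t(x_t)^2\ge\epsilon\Bigl(T^{-2}+\sum_{s<t}\Delta_t(x_s)^2\Bigr).
\end{equation}

\begin{lemma}\label{l:count}
Suppose that, for all $\epsilon\in[1/T,1]$, every $\epsilon$-diverse sequence has length at most $A/\epsilon$. Then $\Dim_T(\mu)\le1+A\log T$, and the eluder dimension at scale $1/T$ is at most $2A$.
\end{lemma}
\begin{proof}
In any sequence of $T$ points, the terms with $D^2\ge\epsilon$ form an $\epsilon$-diverse subsequence. Since $D^2\le1$, the sum of all terms is at most $1+\int_{1/T}^1(A/\epsilon)\,d\epsilon$. An eluder sequence at scale $1/T$ is $\frac12$-diverse.
\end{proof}

The next lemma makes the reflection argument of the introduction precise.

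\begin{lemma}\label{l:carve}
Let $z_1,\dots,z_n$ lie in the unit ball of a Euclidean space, and let $\nu\in(0,1)$ and $\eta\in(0,1]$. There is $J\subseteq[n]$ with $|J|\ge n\nu^{8/\eta^2}$ such that, for all $t\in J$ and all $\|\theta\|\le1$,
\[
\bigl|\{s\in J:\ip\theta{2z_s-z_t}>1+\eta\}\bigr|<\nu|J| .
\]
\end{lemma}
\begin{proof}
Start with $J=[n]$. Whenever some pair $(t,\theta)$ violates the conclusion, replace $J$ by the displayed set $J'$, which has size at least $\nu|J|$. Let $r(J)\in[0,1]$ be the squared distance from the origin to the convex hull of $\{z_s:s\in J\}$. It suffices to show that $r(J')\ge r(J)+\eta^2/8$.

Let $y$ be the point of least norm in the hull for $J'$. By convexity $\ip\theta{2y-z_t}>1+\eta$, so $\|2y-z_t\|^2>1+2\eta$. Expanding the square gives $G:=\|y\|^2-\ip y{z_t}>\eta/2$. Also, $\|y-z_t\|^2=\|z_t\|^2-\|y\|^2+2G\le1+2G$. For $\tau=G/(1+2G)$, the point $y+\tau(z_t-y)$ lies in the hull for $J$. Hence
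\[
r(J)\le\|y\|^2-2\tau G+\tau^2(1+2G)=r(J')-\frac{G^2}{1+2G}\le r(J')-\frac{\eta^2}8 .\qedhere
\]
\end{proof}

For $V\ge1$, write $k_0=k_0(V)=6d\log(1+6V^2)$. This is the bound for linear functions in Lemma \ref{l:linear}.

\begin{lemma}\label{l:sample}
Let $x_1,\dots,x_n\in\cX$ and $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\|v_t\|\le V$ and $\ip{v_t}{x_t}=1$, and let $K\ge1$. Suppose that each $t$ has a set $E_t$ of at most $n/(16k_0)$ indices with $\sum_{s<t,\,s\notin E_t}\ip{v_t}{x_s}^2\le K$. Then $n<16k_0K$.
\end{lemma}
\begin{proof}
Suppose not, and keep each index independently with probability $p=4k_0/n\le1/(4K)$. Say that a kept index $t$ {\em survives} if no earlier index of $E_t$ is kept, and the sum of $\ip{v_t}{x_s}^2$ over kept indices $s<t$ outside $E_t$ is at most $1$. Given that $t$ is kept, the union bound and Markov's inequality show that it fails to survive with probability at most $pn/(16k_0)+pK\le1/2$. So some outcome has at least $pn/2=2k_0$ survivors. The survivors satisfy the hypotheses of Lemma \ref{l:linear}, a contradiction.
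\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:glm}]
Take an $\epsilon$-diverse sequence of length $n$, with $\epsilon\in[1/T,1]$. Put
\[
v_t=\frac{w_t-w_t'}{\ip{w_t-w_t'}{x_t}} .
\]
Since $\mu'\le1$, inequality \eqref{e:diverse} gives $|\ip{w_t-w_t'}{x_t}|\ge T^{-3/2}$. Thus $\|v_t\|\le V:=2RT^{3/2}$, and $k_0\le C\Lambda$. Apply Lemma \ref{l:carve} to the points $x_t$ with $\nu=1/(64k_0)$.

Fix $t\in J$. Let $E_t$ be the union of the four exceptional sets of that lemma for $\theta=\pm w_t/R$ and $\theta=\pm w_t'/R$, so that $|E_t|\le|J|/(16k_0)$. Let $s\in J\setminus E_t$, and let $w$ be any point of the segment $[w_t,w_t']$. By convexity, $a=\ip w{x_t}$ and $b=\ip w{x_s}$ satisfy $|2b-a|\le(1+\eta)R$. Moving $b$ towards $a/2$ by at most $\eta R/2$ gives a pair allowed in the definition of $\kh$. As $\log\mu'$ is $M$-Lipschitz,
\[
\mu'(\ip w{x_t})\le\kh\,e^{\eta MR/2}\,\mu'(\ip w{x_s}).
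\]
Now $\Delta_t(x)$ equals $\ip{w_t-w_t'}x$ times the average of $\mu'(\ip wx)$ over the segment. Averaging the last display therefore gives
\[
\ip{v_t}{x_s}^2\le\kh^2e^{\eta MR}\,\frac{\Delta_t(x_s)^2}{\Delta_t(x_t)^2}.
\]
By \eqref{e:diverse}, Lemma \ref{l:sample} applies to the subsequence $J$ with $K=\kh^2e^{\eta MR}/\epsilon$. Hence $n\le16k_0(64k_0)^{8/\eta^2}K$, and Lemma \ref{l:count} completes the proof.
\end{proof}

All our lower bounds use one construction.

\begin{lemma}\label{l:blocks}
Let $a\ne b$ satisfy $|b|+|a-b|\le R$, let $1\le m\le e^{3MR}$ be an integer, and let $d\ge15(MR)^3$. There are $k\ge cd/(MR)^3$ blocks of $m$ points $x_i\in\cX$ each, and parameters $w_i^\tau\in\cW$ for all $\tau$ between $b$ and $a$, such that
\[
\ip{w_i^\tau}{x_j}=b+(\tau-b)\zeta_{ij}.
\]
Here $\zeta_{ii}=1$, $|\zeta_{ij}|\le1/(MR)$ for distinct $i,j$ in the same block, and $\zeta_{ij}=0$ across blocks. The parameter $w_0:=w_i^b$ does not depend on $i$.
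\end{lemma}
\begin{proof}
Let $d_0=\lceil13(MR)^3\rceil$, and draw $m$ uniform vectors from $\{\pm d_0^{-1/2}\}^{d_0}$. By Hoeffding's inequality, some pair has inner product above $1/(MR)$ in absolute value with probability at most $m^2e^{-d_0/(2M^2R^2)}<1$. Fix an outcome with no such pair. Place $k=\lfloor(d-1)/d_0\rfloor$ copies of it in mutually orthogonal subspaces, all orthogonal to a unit vector $u_0$. Call the resulting vectors $u_i$, and let $\zeta_{ij}=\ip{u_i}{u_j}$. With $r=|b|+|a-b|$, set
\[
x_i=\sqrt{\frac{|b|}r}\,u_0+\sqrt{\frac{|a-b|}r}\,u_i,\qquad
w_i^\tau=\sgn(b)\sqrt{r|b|}\,u_0+(\tau-b)\sqrt{\frac r{|a-b|}}\,u_i .
\]
Then $\|x_i\|=1$, $\|w_i^\tau\|^2\le r|b|+r|a-b|\le R^2$, and the inner products are as stated.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:glm}]
Choose $(a,b)$ with $|b|+|a-b|\le R$, $|a-b|\ge1/M$ and $\mu'(a)/\mu'(b)\ge\kh/e^2$. A maximizing pair will do unless its entries are closer than $1/M$. In that case $\kh\le e$, and $(1/M,0)$ will do. Apply Lemma \ref{l:blocks} with $m=\lceil\kh^2/(4e^8)\rceil$, which is allowed because $\kh\le e^{MR}$.

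Let $a'$ be at distance $1/M$ from $a$ in the direction of $b$, and compare the functions given by $w_i^a$ and $w_i^{a'}$. At $x_i$ they differ by $\epsilon:=|\mu(a)-\mu(a')|\ge\mu'(a)/(eM)$. On other blocks they agree. At another point of the same block, the two arguments of $\mu$ are within $1/M$ of $b$ and of each other, so the functions differ by at most $e\mu'(b)/M\le e^4\epsilon/\kh$. The squared differences over all $x_j$ with $j\ne i$ therefore sum to at most $\epsilon^2/4$.

The assumption on $T$ gives $\epsilon/2\ge1/T$, so the eluder dimension is at least $km$. Next, repeat each point $\lceil\epsilon^{-2}\rceil\le2\epsilon^{-2}$ times. Since $\kh\le1/\min\mu'$, the resulting sequence has length at most $T$. Each of its terms has $D^2\ge\epsilon^2/(1+2+\frac12)$, so $\Dim_T(\mu)\ge km/4$.
\end{proof}

\section{Proofs for Section \ref{s:logistic}}
Write $\phi(z)=\min\{1,e^z\}$. The point of the next lemma is that a single sequence $\ell_t$ serves for all directions $\theta$.

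\begin{lemma}\label{l:tilt}
Let $x_1,\dots,x_n\in\cX$, let $u_1,\dots,u_n$ be unit vectors in any Euclidean space, and let $\rho,\lambda>0$. There are $\ell_1,\dots,\ell_n\ge0$ with $\sum_t\ell_t\le d\log(1+\frac n{\lambda d})$ such that the following holds for every $t$, every $v\in\mathbb R^d$ and every unit vector $\theta$, where $a_s=\ip\theta{u_s}$.
\begin{enumerate}
\item[(i)] $\displaystyle\phi(\rho a_t)\ip v{x_t}^2\le4e^{\rho/2}\ell_t\Bigl(\lambda\|v\|^2+\sum_{s\le t}\phi(\rho a_s)\ip v{x_s}^2\Bigr)$.
\item[(ii)] If $a_t=0$ and $a_s\le1/5$ for all $s\le t$, then
$\displaystyle\ip v{x_t}^2\le16e^{\rho/2}\ell_t\Bigl(\lambda\|v\|^2+\sum_{s\le t}e^{-\rho|a_s|}\ip v{x_s}^2\Bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be a standard Gaussian vector. For a unit vector $u$, put $Z_u=\exp(\sqrt\rho\ip gu-\rho/2)$, which has mean $1$, and $q_u=\min\{1,Z_u\}$. Define
\[
A_t=\lambda I+\sum_{s\le t}q_{u_s}x_sx_s^\top,\qquad\ell_t=\E\bigl[q_{u_t}x_t^\top A_t^{-1}x_t\bigr].
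\]
For every $g$ we have $q_{u_t}x_t^\top A_t^{-1}x_t=1-\det A_{t-1}/\det A_t\le\log(\det A_t/\det A_{t-1})$, and $\det A_n\le(\lambda+n/d)^d$. This gives the bound on $\sum_t\ell_t$.

Let $p\ge0$ be any function of $g$ with $\E p\le1$. Multiply the inequality $|\ip v{x_t}|\le\|v\|_{A_t}\|x_t\|_{A_t^{-1}}$ by $\sqrt{p\,q_{u_t}}$, take expectations, and apply Cauchy--Schwarz:
\begin{equation}\label{e:cs}
\bigl(\E\sqrt{p\,q_{u_t}}\bigr)^2\ip v{x_t}^2\le\ell_t\Bigl(\lambda\|v\|^2+\sum_{s\le t}\E[p\,q_{u_s}]\ip v{x_s}^2\Bigr).
\end{equation}
We need two Gaussian identities. If $\ip\theta u=a$, then for all $r\ge0$,
\begin{equation}\label{e:moment}
\E(Z_\theta Z_u)^r=\exp\bigl(\rho(r^2(1+a)-r)\bigr).
\end{equation}
Also, $\sqrt{Z_\theta Z_u}$ equals $e^{-\rho(1-a)/4}$ times the density of $N(\sqrt\rho(\theta+u)/2,I)$ with respect to the law of $g$. Under this shifted law, $\log Z_\theta$ and $\log Z_u$ are jointly Gaussian, with common mean $\rho a/2$ and correlation $a$.

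For (i), take $p=Z_\theta$. Then $\E[p\,q_{u_s}]\le\phi(\rho a_s)$, by $q_{u_s}\le1$ and by \eqref{e:moment} with $r=1$. Next, $\sqrt{p\,q_{u_t}}=\sqrt{Z_\theta Z_{u_t}}\min\{1,Z_{u_t}^{-1/2}\}$, and under the shifted law $\log Z_{u_t}\le\rho a_t/2$ with probability $1/2$. Thus
\[
\E\sqrt{p\,q_{u_t}}\ge\tfrac12e^{-\rho(1-a_t)/4}\min\{1,e^{-\rho a_t/4}\}=\tfrac12e^{-\rho/4}\phi(\rho a_t)^{1/4}.
\]
Substitute in \eqref{e:cs} and use $\sqrt\phi\ge\phi$.

For (ii), take $p=q_\theta$. Since $a_t=0$, the variables $\log Z_\theta$ and $\log Z_{u_t}$ are independent and centered under the shifted law. Both are nonpositive with probability $1/4$, so $\E\sqrt{p\,q_{u_t}}\ge\frac14e^{-\rho/4}$. For $r\in[0,1]$ we have $p\,q_{u_s}\le(Z_\theta Z_{u_s})^r$. If $a_s\le0$, the choice $r=1$ in \eqref{e:moment} gives $\E[p\,q_{u_s}]\le e^{-\rho|a_s|}$. If $0<a_s\le1/5$, the choice $r=2/5$ gives $\E[p\,q_{u_s}]\le e^{-26\rho/125}\le e^{-\rho|a_s|}$. Substitute in \eqref{e:cs}.
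\end{proof}

In the rest of this appendix, each point $x_s$ is lifted to the unit vector $u_s=(x_s,\sqrt{1-\|x_s\|^2},0)\in\mathbb R^{d+2}$.

\begin{proof}[Proof of Theorem \ref{t:logistic}(a)]
Take an $\epsilon$-diverse sequence of length $n$, with $\epsilon\in[1/T,1]$. Let $v_t$, $V$ and $k_0$ be as in Appendix \ref{a:glm}, and let $\lambda=T^{-2}$.

{\em Reduction to exponential weights.} Fix $t$. Let $\bar w$ minimize $|\ip w{x_t}|$ over the segment $[w_t,w_t']$, and put $z=(\rho/R)(\bar w,0,0)$. Lemma \ref{l:increment} gives
\[
\Delta_t(x_t)^2\le Ce^{-|\ip z{u_t}|}\ip{w_t-w_t'}{x_t}^2,\qquad
\Delta_t(x_s)^2\ge cR^{-2}e^{-|\ip z{u_s}|}\ip{w_t-w_t'}{x_s}^2 .
\]
The vector $z-\ip z{u_t}u_t$ has norm at most $\rho$ and last coordinate zero. Change that coordinate so that the norm becomes $\rho$, and call the result $\rho\theta_t$. Then $\theta_t$ is a unit vector orthogonal to $u_t$, and $\rho|\ip{\theta_t}{u_s}|\ge|\ip z{u_s}|-|\ip z{u_t}|$. Substituting in \eqref{e:diverse} and using $\|w_t-w_t'\|\le2R$, we obtain
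\begin{equation}\label{e:row}
\lambda\|v_t\|^2+\sum_{s\le t}e^{-\rho|\ip{\theta_t}{u_s}|}\ip{v_t}{x_s}^2\le\Gamma:=CR^2/\epsilon .
\end{equation}
The term $s=t$ equals $1$ and has been absorbed in $\Gamma$.

{\em The first bound.} Apply Lemma \ref{l:carve} to the vectors $u_s$, with $\eta=1/5$ and $\nu=1/(64k_0)$. Let $J_2$ be the set of $t\in J$ for which there are $i,j\in J$ with $\ip{\theta_t}{u_i}<-1/5$ and $\ip{\theta_t}{u_j}>1/5$. Let $J_1=J\setminus J_2$.

Suppose first that $|J_2|\ge|J|/2$, and let $t\in J_2$ with $i,j$ as above. If $\ip{\theta_t}{u_s}>1/2$, then $\ip{\theta_t}{2u_s-u_i}>6/5$. If $\ip{\theta_t}{u_s}<-1/2$, then $\ip{-\theta_t}{2u_s-u_j}>6/5$. So at most $2\nu|J|\le|J_2|/(16k_0)$ indices $s\in J$ have $|\ip{\theta_t}{u_s}|>1/2$. By \eqref{e:row}, the sum of $\ip{v_t}{x_s}^2$ over the other indices $s<t$ in $J$ is at most $\Gamma e^{\rho/2}$. Lemma \ref{l:sample}, applied to the subsequence $J_2$, gives $|J_2|\le16k_0\Gamma e^{\rho/2}$.

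Otherwise $|J_1|\ge|J|/2$. For $t\in J_1$, after replacing $\theta_t$ by $-\theta_t$ if needed, we have $\ip{\theta_t}{u_s}\le1/5$ for all $s\in J$. Lemma \ref{l:tilt}(ii), applied to the subsequence $J_1$, and \eqref{e:row} give $1\le16e^{\rho/2}\Gamma\ell_t$. Summing over $t$,
\[
\frac{|J_1|}d\le16e^{\rho/2}\Gamma\log\Bigl(1+\frac{|J_1|}{\lambda d}\Bigr).
\]
By Lemma \ref{l:log}, $|J_1|\le CR\Lambda\Gamma e^{\rho/2}$.

In both cases $n\le(64k_0)^{200}|J|\le R^3\Lambda^Ce^{\rho/2}/\epsilon$.

{\em The second bound.} Apply Lemma \ref{l:tilt}(i) to the whole sequence, with the unit vectors $u_s\otimes u_s$, the direction $-\theta_t\otimes\theta_t$, and $\rho/\sqrt2$ in place of $\rho$. The weight of index $t$ is $1$. Writing $a=\ip{\theta_t}{u_s}$, the weight of index $s$ is
\[
e^{-\rho a^2/\sqrt2}\le e^{\rho/(2\sqrt2)}e^{-\rho|a|}.
\]
With \eqref{e:row}, this gives $1\le4e^{\rho/\sqrt2}\Gamma\ell_t$. Summing and using Lemma \ref{l:log}, we get $n\le CR^3\Lambda e^{\rho/\sqrt2}/\epsilon$.

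Lemma \ref{l:count} turns the two bounds on $n$ into the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:logistic}(b)]
Fix the anchor $w^*$ and a sequence $x_1,\dots,x_T$. Both links satisfy $\mu(-z)=1-\mu(z)$, so replacing a point by its negative changes no squared difference. We may thus assume $\ip{w^*}{x_s}\le0$ for all $s$. Let $\ell_t$ be given by Lemma \ref{l:tilt} with $\lambda=1$.

Fix $t$ and $w\in\cW$, and put $v=w-w^*$ and $\Delta(x)=\mu(\ip wx)-\mu(\ip{w^*}x)$. By the sign assumption, the distance $\omega_s$ from $0$ to the interval between $\ip w{x_s}$ and $\ip{w^*}{x_s}$ satisfies
\[
e^{-\rho\omega_s/R}=\max\bigl\{\phi(\rho\ip w{x_s}/R),\ \phi(\rho\ip{w^*}{x_s}/R)\bigr\}.
\]
Let $\bar w\in\{w,w^*\}$ attain this maximum at $s=t$, and take $\theta=(\bar w/R,0,\sqrt{1-\|\bar w\|^2/R^2})$. Then $\phi(\rho\ip\theta{u_s})\le e^{-\rho\omega_s/R}$ for all $s$, with equality at $s=t$. Lemma \ref{l:tilt}(i), Lemma \ref{l:increment} and $\|v\|\le2R$ give
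\[
\Delta(x_t)^2\le CR^2e^{\rho/2}\ell_t\Bigl(1+\sum_{s\le t}\Delta(x_s)^2\Bigr)\le2CR^2e^{\rho/2}\ell_t\Bigl(1+\sum_{s<t}\Delta(x_s)^2\Bigr),
\]
where the last step uses $|\Delta|\le1$. Divide by the last factor, maximize over $w$, and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:logistic}(c)]
Use Lemma \ref{l:blocks} with $M=1$, $a=0$, $b=-R/2$ and $m=\lfloor e^{\rho/2}\rfloor$, and take $w_0$ as the anchor. The functions given by $w_i^a$ and $w_0$ differ by at least $c$ at $x_i$. They differ by at most $Ce^{-\rho/4}$ elsewhere in the same block, and agree on other blocks. So each of the $km\le T$ points contributes at least a positive constant.
\end{proof}

\section{Proofs for Section \ref{s:labels}}
For $w\in\cW$, define
\[
\Delta_w(x)=|\psi(\ip wx)-\psi(\ip{w^*}x)|,\qquad
h_w^2(x)=\sum_{y=\pm1}\Bigl(\sqrt{\sigma(y\ip wx)}-\sqrt{\sigma(y\ip{w^*}x)}\Bigr)^2 .
\]
Then $h_w$ is the length of the chord of a unit circle subtending the angle $\frac\pi2\Delta_w\le\frac\pi2$. Hence $\sqrt2\Delta_w\le h_w\le\frac\pi2\Delta_w$. The total variation distance between the two label distributions is at most $h_w$, so
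\begin{equation}\label{e:sign}
\sgn\ip wx\ne\sgn\ip{w^*}x\quad\Longrightarrow\quad|2f^*(x)-1|\le2h_w(x)\le\pi\Delta_w(x).
\end{equation}
Recall that $\cL(w)-\cL(w^*)$ is the integral of $|2f^*-1|$ over the set where the two signs differ.

\begin{proof}[Proof of Theorem \ref{t:one}]
Each selected point has squared diversity above $\gamma^2/(20\beta)$ from its predecessors. Thus $N\le20\beta\gamma^{-2}\Dim_T(\psi)$, and Theorem \ref{t:logistic}(a) bounds $N$.

The selection does not use labels. By Lemma \ref{l:mle}(i) and $\Loss_\cQ(\hw)\le\Loss_\cQ(w^*)$, with probability at least $1-\delta/2$ we have $\sum_{x\in\cQ}\Delta_{\hw}(x)^2\le\beta$. Every unselected pool point then has $\Delta_{\hw}(x)^2\le(1+\beta)\gamma^2/(20\beta)\le\gamma^2/10$. Let
\[
A_w=\{x:\ \sgn\ip wx\ne\sgn\ip{w^*}x,\ |2f^*(x)-1|\ge\gamma\}.
\]
By \eqref{e:sign} and $\pi^2<10$, at most $N$ pool points lie in $A_{\hw}$.

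The sets $A_w$ induce at most $\Pi=(2T+1)^d$ patterns on any $2T$ points. The relative deviation inequality \cite[Theorem 5.1]{bbl} implies that, with probability at least $1-\delta/2$, each of them has probability at most twice its empirical frequency plus $4\log(8\Pi/\delta)/T$. So $\PP(A_{\hw})\le C(N+\beta)/T$. Sign errors outside $A_{\hw}$ contribute at most $\gamma\,\PP(|2f^*-1|<\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $p=e^{(3-R)/2}$. Use Lemma \ref{l:blocks} with $M=1$, $a=1$, $b=1-R/2$ and $m=\lfloor1/p\rfloor$. Take the uniform distribution on the $n=km$ points, and the parameters $w_0$ and $w_i:=w_i^a$. We have $\ip{w_i}{x_i}=1$, and every other inner product between a parameter and a point is at most $(3-R)/2\le-1$. So the hard margin holds. A classifier with excess risk at most $1/(3n)$ must agree with the Bayes classifier on all $n$ points.

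Couple the runs under all parameters by sharing the pool and the learner's randomness, and by generating the label of each pool item from a shared uniform variable. Follow the run under $w_0$. Given the past, a queried copy of $x_j$ has a different label under $w_i$ with probability at most $1$ if $i=j$, at most $p$ if $i\ne j$ is in the same block, and $0$ otherwise. The average over $i$ is at most $(1+mp)/n\le2/n$. Hence, for some $i$, the runs under $w_0$ and $w_i$ differ with probability at most $2N/n$. With probability at least $1/2$ both runs succeed, and then their outputs differ at $x_i$. Therefore $2N/n\ge1/2$.
\end{proof}

For a finite sequence $S$, let $G(S)=\{w\in\cW:\sum_{z\in S}\Delta_w(z)^2\le\beta\}$. This set is compact and star-shaped around $w^*$, so $I(x,S)=\{\ip wx:w\in G(S)\}$ is an interval containing $\ip{w^*}x$. Call $x$ {\em undecided given $S$} if $I(x,S)$ contains $0$ and is longer than $\gamma$.

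\begin{lemma}\label{l:undecided}
In any sequence of at most $T$ points, at most $K=C\beta\Lambda(R^2e^{R/2}+\gamma^{-2})$ points are undecided given their predecessors. Consequently, if $2K\le B\le T$, a fresh draw from any distribution is undecided given $B$ i.i.d.\ draws from that distribution with probability at most $1/2$.
\end{lemma}
\begin{proof}
Write $G_t$ and $I_t$ for the set and the interval at step $t$.

If $x_t$ is undecided and $I_t$ is longer than $1$, then $I_t$ contains $0$ and one of $\pm1/2$. Some $w\in G_t$ therefore has $\Delta_w(x_t)\ge c$, and the squared diversity of $x_t$, anchored at $w^*$, is at least $c/\beta$. By Theorem \ref{t:logistic}(b), there are at most $C\beta R^2e^{R/2}\Lambda$ such steps.

Let $J$ be the set of the other undecided steps. If $s<t$ are in $J$ and $w\in G_t\subseteq G_s$, then $\ip w{x_s}$ and $\ip{w^*}{x_s}$ both lie in $[-1,1]$. Thus $\Delta_w(x_s)\ge c|\ip{w-w^*}{x_s}|$. With $A_t=R^{-2}I+\sum_{s\in J,\,s<t}x_sx_s^\top$, it follows that $\|w-w^*\|_{A_t}^2\le C\beta$ on $G_t$. Some $w\in G_t$ has $|\ip{w-w^*}{x_t}|>\gamma/2$, so $\|x_t\|^2_{A_t^{-1}}\ge c\gamma^2/\beta$. Comparing determinants gives $(1+c\gamma^2/\beta)^{|J|}\le(1+TR^2/d)^d$, and hence $|J|\le C\beta\Lambda/\gamma^2$.

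For i.i.d.\ draws, the probability $p_t$ that $x_t$ is undecided is nonincreasing in $t$, because $G_t$ shrinks. So $Bp_{B+1}\le\sum_{t\le B}p_t\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:many}]
Let $n=\lfloor T/L\rfloor$, so that $2\beta/n\le\xi$. At each stage, condition on the past, and apply Lemma \ref{l:mle}(i) to $\cQ_\ell$ and Lemma \ref{l:mle}(ii) to part $\ell$ with $U=U_{\ell-1}$. Call the stage {\em good} if both conclusions hold. All stages are good with probability at least $1-\delta/2$.

Since $h_w^2\ge0$, a good stage does not remove $w^*$. In a good stage, every $w\in V_\ell$ has $\sum_{x\in\cQ_\ell}h_w^2(x)\le2\beta$. Hence $V_\ell\subseteq G(\cQ_\ell)$, and every point of $U_\ell\subseteq U_{\ell-1}$ is undecided given $\cQ_\ell$.

Call stage $\ell$ {\em full} if $|\cQ_\ell|=B$. Let $Y_\ell=\PP(x\in U_\ell)$ if stages $1,\dots,\ell$ are all good and full, and $Y_\ell=0$ otherwise. Given the past, and given that stage $\ell$ is full, the points of $\cQ_\ell$ are i.i.d.\ from the marginal conditioned on $U_{\ell-1}$. Lemma \ref{l:undecided} gives $\E Y_\ell\le\E Y_{\ell-1}/2$. By Markov's inequality, $Y_L\le2^{1-L}/\delta\le1/T$ with probability at least $1-\delta/2$.

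Assume from now on that this bound holds and that all stages are good. We claim that
\begin{equation}\label{e:residual}
\E_x\bigl[\mathbf 1_{U_L}(x)\,h^2_{\hw}(x)\bigr]\le\xi .
\end{equation}
If all stages are full, the left side is at most $2/T$. If stage $\ell$ is not full, then $\cQ_\ell$ contains every point of part $\ell$ in $U_{\ell-1}$. Lemma \ref{l:mle}(ii), together with $\hw\in V_\ell$ and $U_L\subseteq U_{\ell-1}$, then bounds the left side by $2\beta/n$.

Consider a point $x$ where $\hw$ and $w^*$ give different signs. Both parameters belong to the convex set $V_L$. If $x\notin U_L$, this forces $|\ip{w^*}x|\le\gamma$, and so $|2f^*(x)-1|<\gamma$. By \eqref{e:noise}, such points contribute at most $\gamma^{1+\alpha}$ to the excess risk.

Inside $U_L$, let $\epsilon=\min\{\epsilon_0,\xi^{1/(\alpha+2)}\}$. Points with $|2f^*-1|<\epsilon$ contribute at most $\epsilon^{1+\alpha}\le\xi/\epsilon$. At the others, \eqref{e:sign} gives $|2f^*-1|\le4h_{\hw}^2/\epsilon$, so by \eqref{e:residual} they contribute at most $4\xi/\epsilon$. Adding the three contributions proves the theorem.
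\end{proof}

\section{Ancillary technical results}
The following facts are standard. We include proofs in the forms used above.

\begin{lemma}\label{l:log}
If $A,\lambda>0$ and $0\le y\le A\log(1+y/\lambda)$, then $y\le2A\log(1+2A/\lambda)$.
\end{lemma}
\begin{proof}
Since $1+y/\lambda\le(1+2A/\lambda)(1+y/(2A))$, we have $y\le A\log(1+2A/\lambda)+y/2$.
\end{proof}

\begin{lemma}[cf.\ \cite{rvr}]\label{l:linear}
Let $x_1,\dots,x_k\in\cX$ and $v_1,\dots,v_k\in\mathbb R^d$ satisfy $\|v_t\|\le V$, $\ip{v_t}{x_t}=1$ and $\sum_{s<t}\ip{v_t}{x_s}^2\le1$. Then $k\le6d\log(1+6V^2)$.
\end{lemma}
\begin{proof}
Let $A_t=V^{-2}I+\sum_{s<t}x_sx_s^\top$. Then $\|v_t\|_{A_t}^2\le2$, so $\|x_t\|^2_{A_t^{-1}}\ge1/2$ and $\det A_{t+1}\ge\frac32\det A_t$. Hence $(3/2)^k\le(1+kV^2/d)^d$. Apply Lemma \ref{l:log} with $y=k/d$, $A=3$ and $\lambda=V^{-2}$.
\end{proof}

\begin{lemma}\label{l:increment}
Let $\mu\in\{\sigma,\psi\}$, with $\rho$ as in Section \ref{s:logistic}. Let $a,a'\in[-R,R]$, and let $\omega$ be the distance from $0$ to the interval between them. Then
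\[
cR^{-2}e^{-\rho\omega/R}(a-a')^2\le(\mu(a)-\mu(a'))^2\le Ce^{-\rho\omega/R}(a-a')^2 .
\]
\end{lemma}
\begin{proof}
We have $\mu'(z)\asymp e^{-\rho|z|/(2R)}$, which gives the upper bound. The interval contains a subinterval of length $\min\{1,|a-a'|\}\ge|a-a'|/(2R)$ on which $|z|\le\omega+1$. Integrating $\mu'$ over it gives the lower bound.
\end{proof}

\begin{lemma}[cf.\ \cite{zhang}]\label{l:mle}
Let $L$ and $\beta$ be as in Section \ref{s:labels}. Each of the following holds with probability at least $1-\delta/(4L)$, simultaneously for all $w\in\cW$.
\begin{enumerate}
\item[(i)] If $\cQ$ consists of at most $T$ fixed points with independent labels drawn from the model, then
\[
\sum_{x\in\cQ}h_w^2(x)\le\Loss_\cQ(w)-\Loss_\cQ(w^*)+\beta .
\]
\item[(ii)] If $U\subseteq\cX$ is fixed and $\cQ$ consists of those among $n\le T$ i.i.d.\ examples that fall in $U$, then
\[
n\,\E_x[\mathbf 1_U(x)h_w^2(x)]\le\Loss_\cQ(w)-\Loss_\cQ(w^*)+\beta .
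\]
\end{enumerate}
\end{lemma}
\begin{proof}
Given $x$, the expectation of $\sqrt{\sigma(y\ip wx)/\sigma(y\ip{w^*}x)}$ is $1-h_w^2(x)/2$. Let $H(w)$ be the left side of either inequality. By independence and $1-z\le e^{-z}$,
\[
\E\exp\Bigl(\tfrac12\bigl[H(w)-\Loss_\cQ(w)+\Loss_\cQ(w^*)\bigr]\Bigr)\le1 .
\]
Apply Markov's inequality and a union bound over a $1/T$-net of $\cW$ of size at most $(3RT)^d$. This proves the claim on the net, with $\beta-2$ in place of $\beta$. Both $h_w^2(x)$ and the loss of one example are $1$-Lipschitz in $w$, so passing to all of $\cW$ costs at most $2$.
\end{proof}

\end{document}
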